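# Existence of Approximate Equilibria with Limited Agents in Random Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that use abstraction or function approximation can play only some policies. Bowling and Veloso showed that such limitations can leave a game without an equilibrium, and asked whether this happens in typical games. This article answers the question for random Gaussian rewards in games of *product form*, which include matrix games and stochastic games where each agent observes and controls its own local state. We measure value so that a joint policy's payoff has standard deviation at most one. With $n$ agents and one reward stage, we prove three results. (i) If the agents' rewards are independent, then under every limitation there is a joint policy whose expected regret is at most $\sqrt{10n}$, however large the game and however much optimization can gain. (ii) For limitations made of deterministic policies, a similar bound holds whenever the rewards are nonnegatively correlated. (iii) Under any fixed negative correlation, a simple convex limitation for two agents forces, with high probability, regret of the same order as the whole gain from optimization. The main tool is a dimension-free fixed point theorem for Gaussian matrices that requires neither continuity nor convexity.

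## 1. Introduction

A learning agent in a large environment never considers all policies. It merges states, forgets its past, or adjusts the weights of a fixed network. When several such agents learn best responses to one another, they can settle only at a joint policy that none of them can improve within its own limitation.

Bowling and Veloso (2004) called such a joint policy a *restricted equilibrium*. They showed that it need not exist, even for convex limitations. Their existence theorems require either convexity together with further structure, or identical rewards for all agents. Most limitations in use are not convex, and most games are not team games. Their article therefore ends by asking whether equilibria exist for the games and limitations that one typically meets.

We give "typical" its usual meaning in game theory, by drawing the rewards at random. The limitations remain arbitrary. For policy spaces such as neural networks, values are then rugged functions with many near-optima, and best responses jump between distant policies. The fixed point theorems of Brouwer and Kakutani do not apply.

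We show that randomness can take the place of convexity. Consider a game in product form with one reward stage and independent standard Gaussian rewards. Under any limitation, the rewards can be changed so that an exact restricted equilibrium exists, and the expected *sum over all entries* of the squared changes is at most $5n$. The same holds if best responses are replaced by arbitrary scale-invariant decision procedures. For deterministic policies the result extends to any nonnegative common correlation between the agents' rewards. It fails, by a large margin, at every negative correlation.

Section 2 describes the games and Section 3 the limitations. Section 4 proves the fixed point theorem and the results on equilibria. Section 5 transfers them to large random games with jointly controlled transitions and non-Gaussian rewards. Section 6 discusses related work, and Section 7 concludes.

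## 2. Stochastic Games

A stochastic game has $n\ge2$ agents and finite sets of states and actions. The joint action determines each agent's reward and the distribution of the next state. We write $V_i(\pi)$ for the value to agent $i$ of the joint policy $\pi$. Norms of vectors and arrays are Euclidean unless marked otherwise.

### 2.1 Restricted Equilibria

Each agent has a *restricted policy space* $\overline\Pi_i$, a non-empty compact set of policies. For rewards $R$, define

$$\operatorname{Gap}(R)=\min_{\pi\in\overline\Pi}\ \max_i\ \max_{\pi_i'\in\overline\Pi_i}\big[V_i(\pi_i',\pi_{-i})-V_i(\pi)\big].$$

The innermost maximum is agent $i$'s *regret* at $\pi$. A restricted equilibrium exists exactly when $\operatorname{Gap}(R)=0$. We write $\operatorname{Dist}(R)$ for the distance from $R$ to the set of rewards that have a restricted equilibrium.

### 2.2 Product Form

**Definition 1** *A game with restricted policy spaces is in* product form with $L$ reward stages *if*

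$$V_i(\pi)=\sum_{t=1}^L\big\langle R_i^t,\ x_1^t(\pi_1)\otimes\cdots\otimes x_n^t(\pi_n)\big\rangle,\tag{1}$$

*where each $x_i^t$ is a continuous map from $\overline\Pi_i$ to nonzero, nonnegative vectors of norm at most one. We call $x_i^t(\pi_i)$ a* footprint *of $\pi_i$.*

When $L=1$ we drop the index $t$. We may then rescale each agent's largest footprint to have norm one, which only changes the unit of value. Three standard settings are in product form.

**Matrix Games.** Here $L=1$, and the footprint is the mixed strategy.

**Average Reward.** Suppose each agent observes and controls its own local state, whose chain is irreducible and aperiodic under every policy. Rewards depend on all the local states and actions. Then $L=1$, and the footprint is the stationary distribution of the agent's state and action.

**Episodes.** For $L$ steps, each agent receives a private observation and then acts. The observation is drawn independently of the other agents, from a distribution that depends on the agent's own history. For a history $h$ ending with the $t$th action, let $c_i(h)>0$ be the product of its observation probabilities. Set

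$$x_i^t(\pi_i)(h)=\sqrt{c_i(h)}\times(\text{the product of the action probabilities along }h).$$

If the reward at step $t$ is $R_i^t(h_1,\dots,h_n)/\sqrt{\prod_jc_j(h_j)}$, then Equation 1 holds. The divisor is a constant at each step when observations are uniform. If rewards are paid only at the last step, there is one reward stage, however long the episode.

### 2.3 Random Rewards

**Definition 2** *Rewards are* random with correlation matrix $\Sigma$ *if the vectors $(R_1^t(h),\dots,R_n^t(h))$ are independent over stages $t$ and array positions $h$, each with law $N(0,\Sigma)$. They have* correlation $\rho$ *if all off-diagonal entries of $\Sigma$ equal $\rho$.*

Correlation $1$ gives team games, and correlation $-1$ gives two-agent zero-sum games. The limitations are fixed before the rewards are drawn.

Two footprints are at distance at most $\sqrt2$. The gain from any deviation is therefore a linear function of $R$ with norm at most $\sqrt{2L}$. So $\operatorname{Gap}$ is $\sqrt{2L}$-Lipschitz, and

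$$\operatorname{Gap}(R)\le\sqrt{2L}\,\operatorname{Dist}(R).\tag{2}$$

## 3. Limitations

### 3.1 Restricted Policy Spaces

Our first existence theorem allows every restricted policy space. The results for correlated rewards use two subclasses.

**Definition 3** *A limitation is* spherical *if all its footprints have norm one. It is* deterministic *if, at each stage, there is a nonnegative weight vector $c$ such that every footprint equals $\sqrt c\,\mathbf 1_A$ for some set $A$ of total weight $c(A)=1$.*

Deterministic limitations are spherical. In the episodic setting, any set of deterministic policies is a deterministic limitation, with $A$ the set of histories consistent with the policy. Examples are decision trees, finite automata, and networks that select their highest-scoring action.

Suppose we add policies whose tuples of footprints are convex combinations of those already present. The old joint policies keep their regrets, so neither $\operatorname{Gap}$ nor $\operatorname{Dist}$ increases. All our upper bounds therefore pass to such enlarged spaces.

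### 3.2 Decision Procedures

An agent may also be unable to find its best available policy. Let $L=1$. When the others play $\pi_{-i}$, agent $i$'s value is $\langle R_i[\pi_{-i}],x_i(\pi_i)\rangle$, where $R_i[\pi_{-i}]$ is $R_i$ contracted with the others' footprints.

**Definition 4** *A* decision procedure *for agent $i$ is a Borel map $P_i$ from reward vectors to $\overline\Pi_i$ with $P_i(\lambda u)=P_i(u)$ for all $\lambda>0$. A joint policy is a* fixed point *if $\pi_i=P_i(R_i[\pi_{-i}])$ for every $i$.*

By the measurable maximum theorem, some decision procedure always returns a restricted best response. Fixed points of such procedures are restricted equilibria.

### 3.3 The Gain from Optimization

Regret must be compared with what an agent has to gain. For $L=1$, the *width* of agent $i$'s limitation is

$$w_i=\mathbb E\max_{\pi_i\in\overline\Pi_i}\langle u,x_i(\pi_i)\rangle,\qquad u\sim N(0,I).$$

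Against fixed opponents with unit footprints, a best response earns $w_i$ on average, while any fixed policy earns zero. Suppose the space contains $e^d$ deterministic policies, any two of which act differently in a constant fraction of episodes. Sudakov's inequality then gives $w_i=\Omega(\sqrt d)$. Thus $w_i$ grows with the agent's capacity.

## 4. Existence of Equilibria

### 4.1 Two Obstacles

Two facts show what kind of theorem is possible.

**Fact 1** *There are two-agent games in product form, with independent random rewards and deterministic limitations, for which $\mathbb E\operatorname{Gap}=\Omega(L)$.*

**Proof.** In a random $2\times2$ game limited to pure actions, the best responses form a cycle with probability $1/8$. Its expected gap is therefore positive. If the agents choose separately in $L$ such games, the sum of their regrets is at least the sum of the $L$ gaps. □

**Fact 2** *Without product form, the gap can be of the same order as the largest reward, even with independent random rewards.*

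**Proof.** Two agents, limited to deterministic policies, each choose a bit. If the bits agree, agent 1 chooses one of $m$ outcomes. Otherwise agent 2 chooses one of $m$ other outcomes. Each outcome pays independent standard Gaussian rewards. With high probability, each agent can obtain $(\sqrt2-o(1))\sqrt{\log m}$ against any policy of the other. At every outcome, however, the two rewards sum to at most $(2+o(1))\sqrt{\log m}$. Hence $\operatorname{Gap}\ge(\sqrt2-1-o(1))\sqrt{\log m}$. □

So some assumption on the transitions is needed. In product form, a constant gap per reward stage is the best general bound that could hold.

### 4.2 A Fixed Point Theorem

An equilibrium solves a circular problem. The reward vectors $u_i$ that the agents face determine their policies. These policies determine the joint footprint $y_i(u)$ of agent $i$'s opponents, which must reproduce the reward vector: $R_iy_i(u)=u_i$. For Gaussian matrices, every such system can almost be solved.

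**Theorem 1** *For $b=1,\dots,B$, let $y_b$ be any Borel map from $\mathbb R^{m_1}\times\dots\times\mathbb R^{m_B}$ to the unit sphere of $\mathbb R^{k_b}$. Then one can construct, on one probability space, a standard Gaussian vector $u=(u_1,\dots,u_B)$, independent standard Gaussian matrices $G_b\in\mathbb R^{m_b\times k_b}$, and matrices $G_b'$, such that*

$$G_b'\,y_b(u)=u_b\quad\text{for all }b,\qquad\mathbb E\sum_{b}\|G_b-G_b'\|^2\le5B.$$

For $B=1$ this gives $\mathbb E\|G\,y(u)-u\|^2\le5$, although $\mathbb E\|u\|^2=m_1$.

We will plant a solution and show that the planted matrices are close in law to Gaussian ones. Write $\gamma$ for the standard Gaussian measure and $W_2$ for the quadratic Wasserstein distance. If $Z$ has law $\mu$, let $\mu_t$ be the law of $e^{-t}Z+\sqrt{1-e^{-2t}}\,Z'$, where $Z'\sim\gamma$ is independent of $Z$.

**Lemma 1** *Suppose $\mu$ has a finite second moment, and the density $f_t=d\mu_t/d\gamma$ satisfies $\int f_t^2\,d\gamma\le(1-e^{-2t})^{-B}$ for all $t>0$. Then $W_2(\mu,\gamma)^2\le5B$.*

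The proof is in Appendix A.

**Proof of Theorem 1.** Draw $u$ and matrices $Z_b$, all independent and standard Gaussian. Set

$$G_b'=u_b\,y_b(u)^\top+Z_b\big(I-y_b(u)y_b(u)^\top\big).$$

Then $G_b'y_b(u)=u_b$. Let $\mu$ be the law of $G'=(G_b')_b$. It suffices to verify the hypothesis of Lemma 1, since we can then draw $G$ given $G'$ from an optimal coupling.

Fix $t>0$ and put $\theta=e^{-t}$. Write $Gy(u)$ for the vector $(G_by_b(u))_b$. Given $u$, a sample $G$ from $\mu_t$ has $Gy(u)\sim N(\theta u,(1-\theta^2)I)$. Its components orthogonal to the $y_b(u)$ are standard Gaussian and independent of $Gy(u)$.

Let $(h_\alpha)$ be the orthonormal Hermite polynomials in the coordinates of $u$. By Mehler's formula, the density of $N(\theta u,(1-\theta^2)I)$ relative to $\gamma$ at $v$ is $\sum_\alpha\theta^{|\alpha|}h_\alpha(u)h_\alpha(v)$, with convergence in $L^2(\gamma\otimes\gamma)$. If $G\sim\gamma$ is independent of $u$, then $(u,Gy(u))$ has law $\gamma\otimes\gamma$. We may therefore average over $u$ term by term and obtain, in $L^2(\gamma)$,

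$$f_t=\sum_\alpha\theta^{|\alpha|}F_\alpha,\qquad F_\alpha(G)=\mathbb E_u\big[h_\alpha(u)\,h_\alpha(Gy(u))\big].$$

Let $d(\alpha)=(d_1,\dots,d_B)$ list the degrees of $h_\alpha$ in the $B$ blocks. For fixed $u$ and $u'$, corresponding coordinates of $Gy(u)$ and $Gy(u')$ form independent Gaussian pairs. Those in block $b$ have correlation $\langle y_b(u),y_b(u')\rangle$. Hence

$$\mathbb E_G\big[h_\alpha(Gy(u))\,h_{\alpha'}(Gy(u'))\big]=\mathbf 1\{\alpha=\alpha'\}\prod_b\langle y_b(u),y_b(u')\rangle^{d_b}.$$

The product equals $\langle Y_d(u),Y_d(u')\rangle$, where $Y_d(u)=\bigotimes_by_b(u)^{\otimes d_b}$ is a unit vector. So the $F_\alpha$ are orthogonal, and

$$\int F_\alpha^2\,d\gamma=\big\|\mathbb E_u[h_\alpha(u)\,Y_{d(\alpha)}(u)]\big\|^2.$$

For fixed $d$, the vectors inside this norm are Hermite coefficients of the single function $Y_d$. Bessel's inequality gives

$$\sum_{\alpha:\,d(\alpha)=d}\int F_\alpha^2\,d\gamma\le\mathbb E\|Y_d(u)\|^2=1.$$

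Summing over $d\in\{0,1,2,\dots\}^B$ yields

$$\int f_t^2\,d\gamma\le\sum_d\theta^{2(d_1+\dots+d_B)}=(1-\theta^2)^{-B}.\qquad\square$$

### 4.3 Independent Interests

**Theorem 2** *Consider a game in product form with one reward stage and independent random rewards. For arbitrary restricted policy spaces,*

$$\mathbb E\operatorname{Dist}(R)^2\le5n,\qquad\mathbb E\operatorname{Gap}(R)\le\sqrt{10n},$$

*and $\Pr\big(\operatorname{Gap}(R)>\sqrt{10n}+\tau\big)\le e^{-\tau^2/4}$ for all $\tau>0$. More generally, for arbitrary decision procedures, $R$ can be coupled with rewards $R'$ that have a fixed point and satisfy $\mathbb E\|R-R'\|^2\le5n$.*

**Proof.** View $R_i$ as a matrix whose rows correspond to the coordinates of agent $i$'s footprint. Define

$$\pi_i(u)=P_i(u_i),\qquad y_i(u)=\bigotimes_{j\ne i}\frac{x_j(\pi_j(u))}{\|x_j(\pi_j(u))\|}.$$

Apply Theorem 1 with $B=n$, and set $R=G$ and $R'=G'$. Then $R_i'[\pi_{-i}(u)]$ is a positive multiple of $u_i$, so $\pi(u)$ is a fixed point for $R'$. Choosing best-response procedures bounds $\operatorname{Dist}$. The remaining claims follow from Equation 2 and Gaussian concentration for the $\sqrt2$-Lipschitz function $\operatorname{Gap}$. □

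The proof also describes the equilibrium. The agents' policies are independent, and each is distributed as the solution of a single-agent problem with Gaussian rewards. Put $\kappa_i=\prod_{j\ne i}\|x_j(\pi_j)\|$. Agent $i$'s value under $R'$ is $\kappa_i$ times a variable with mean $w_i$ and variance at most one. Its regret under $R$ is at most $\kappa_i\sqrt2\,\|R-R'\|$. The ratio of regret to value is therefore $O(\sqrt n/w_i)$ in probability as $w_i\to\infty$.

*Example: Heuristic Learners.* Several robots move independently and receive independent random rewards that depend on all their positions and actions. Each maximizes average reward with its own network architecture. It normalizes the reward vector it faces, takes a thousand gradient steps from a fixed start, and rounds the weights. This map is neither continuous nor optimal. Still, after a change in the rewards of expected squared norm at most $5n$, there is a joint policy that every robot's training reproduces exactly.

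### 4.4 Aligned Interests

We next let the agents share an arbitrary reward, to which each adds a private random reward of any magnitude.

**Theorem 3** *Consider a game in product form with $L$ reward stages and spherical limitations. Let $R_i=R_0+\sigma G_i$, where $R_0$ is fixed and the $G_i$ are independent standard Gaussian arrays. Then $\mathbb E\operatorname{Dist}(R)^2\le5nL\sigma^2$. In particular, for random rewards with correlation $\rho\in[0,1]$,*

$$\mathbb E\operatorname{Gap}(R)\le L\sqrt{10n(1-\rho)}.$$

**Proof.** Use one block for each pair $(i,t)$. Given $u=(u_i^t)$, let $\pi(u)$ be a Borel choice of maximizer over $\overline\Pi$ of

$$\Phi_u(\pi)=\sum_t\Big\langle R_0^t,\bigotimes_jx_j^t(\pi_j)\Big\rangle+\sigma\sum_{j,t}\langle u_j^t,x_j^t(\pi_j)\rangle.$$

The vector $y_i^t(u)=\bigotimes_{j\ne i}x_j^t(\pi_j(u))$ has norm one. Apply Theorem 1 with $B=nL$, and put $R_i'=R_0+\sigma G_i'$.

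Suppose agent $i$ plays $\pi_i'$ against $\pi_{-i}(u)$. The private part of its value under $R'$ is $\sigma\sum_t\langle u_i^t,x_i^t(\pi_i')\rangle$. Its value thus differs from $\Phi_u(\pi_i',\pi_{-i}(u))$ by a term that does not depend on $\pi_i'$. So $\pi(u)$ is a restricted equilibrium for $R'$.

For correlation $\rho$, write $R_i=\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_i$, condition on $G_0$, and use Equation 2. □

The case $\sigma=0$ is the team-game theorem of Bowling and Veloso for spherical limitations. By Fact 1, the dependence on $L$ cannot be improved.

For deterministic limitations, different pairs of agents may be aligned to different degrees.

**Theorem 4** *Consider a game in product form with one reward stage and deterministic limitations. If the rewards are random and $\Sigma$ has no negative entry, then*

$$\mathbb E\operatorname{Gap}(R)\le\sqrt{10n}+2\sqrt{2\log(2n)}.$$

**Proof.** We use the comparison theorem of Gordon (1985). Let $U_{ab}$ and $U'_{ab}$ be finite centered Gaussian arrays whose covariances agree within each row $a$. If every covariance between different rows is at least as large for $U'$ as for $U$, then $\mathbb E\min_a\max_bU_{ab}\le\mathbb E\min_a\max_bU'_{ab}$.

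The rows are joint footprints $x=(x_1,\dots,x_n)$. The columns are pairs $(i,z)$, with $z$ a footprint of agent $i$. Let $D^\Sigma_{x,i,z}$ be agent $i$'s gain from replacing $x_i$ by $z$, and put $d_{x,i,z}=1-\langle x_i,z\rangle\in[0,1]$.

If $x_i$ and $z$ correspond to sets $A$ and $A'$, then $c(A\setminus A')=c(A'\setminus A)=d_{x,i,z}$. Hence $|\langle z-x_i,x_i'\rangle|\le d_{x,i,z}$ for every footprint $x_i'$. For $i\ne j$ this gives

$$\begin{aligned}\operatorname{Cov}\big(D^\Sigma_{x,i,z},D^\Sigma_{x',j,z'}\big)&=\Sigma_{ij}\,\langle z-x_i,x_i'\rangle\,\langle x_j,z'-x_j'\rangle\prod_{l\ne i,j}\langle x_l,x_l'\rangle\\&\le\Sigma_{ij}\,d_{x,i,z}\,d_{x',j,z'},\end{aligned}$$

with equality when $x=x'$. For $i=j$ the covariance does not depend on $\Sigma$.

Take $g\sim N(0,I)$ and $g'\sim N(0,\Sigma)$, independent of the rewards. Gordon's theorem applies to

$$U_{x,i,z}=D^\Sigma_{x,i,z}+g_i\,d_{x,i,z},\qquad U'_{x,i,z}=D^I_{x,i,z}+g_i'\,d_{x,i,z}.$$

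So the expected gap under $\Sigma$ exceeds that under independent rewards by at most $\mathbb E\max_i|g_i|+\mathbb E\max_i|g_i'|\le2\sqrt{2\log(2n)}$. Theorem 2 completes the proof. □

### 4.5 Opposed Interests

The sign condition in Theorems 3 and 4 is necessary. Any negative correlation produces a large gap for a wide limitation whose policies are not too tightly clustered.

**Theorem 5** *Consider a two-agent game in product form with one reward stage. Suppose both agents have the same finite set $X$ of unit footprints, with width $w$. Let the rewards have correlation $\rho\in[-1,0)$, and put $r=\min(|\rho|,1/4)$. Let $\eta\in(0,1]$ be such that every ball of radius $\eta$ centered in $X$ contains at most $e^{rw^2/16}$ points of $X$. Then*

$$\Pr\big(\operatorname{Gap}(R)\le r\eta^2w/32\big)\le2e^{-rw^2/4}.$$

The proof is in Appendix B.

Allowing stochastic policies need not repair the failure. In the *aliasing game*, each of two agents independently receives a uniformly random ordered pair of distinct observations from $\{1,\dots,N\}$. It takes an action $\pm1$ after each observation, and rewards are paid at the end. An agent's action probabilities may depend only on its current observation. This limitation is convex, and is of the kind used in the main counterexample of Bowling and Veloso.

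**Theorem 6** *The limitation in the aliasing game has width $\Theta(\sqrt N)$. If $\rho\ge0$, then $\mathbb E\operatorname{Gap}\le\sqrt{20}$ for every $N\ge2$. For each $\rho<0$, there is $c_\rho>0$ such that $\Pr(\operatorname{Gap}\ge c_\rho\sqrt N)\to1$ as $N\to\infty$.*

The proof is in Appendix C.

### 4.6 Summary

Table 1 collects the results. In the aliasing game, zero correlation is the exact boundary between a bounded gap and a gap comparable to the width.

| Correlation | Limitations | Reward stages | Gap |
|---|---|---|---|
| zero | arbitrary | 1 | $\le\sqrt{10n}$ in mean |
| $\rho\ge0$ | spherical | $L$ | $\le L\sqrt{10n(1-\rho)}$ in mean |
| all $\Sigma_{ij}\ge0$ | deterministic | 1 | $O(\sqrt n)$ in mean |
| fixed $\rho<0$ | aliasing, $n=2$ | 1 | $\Omega(w)$ with high probability |

Table 1: The gap in random games of product form.

## 5. Limited Agents in Large Random Games

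Product form also arises when the agents jointly control a large game that they perceive only coarsely.

A *random tree game* has $K$ equally likely initial states and lasts $L$ steps. A state consists of the initial state and the joint actions taken so far. Every state is given, for each agent $i$, an independent label from a fixed distribution on a finite set. Every pair of a state and a joint action is given an independent reward vector from a fixed distribution with mean zero and covariance $\Sigma$, a correlation matrix. This distribution need not be Gaussian. The labels and rewards are drawn once, independently of each other. An agent's policies may use only its own past labels and actions and its current label.

**Theorem 7** *Fix everything but $K$, including the restricted policy spaces. As $K\to\infty$, $\sqrt K$ times the gap of the random tree game converges in distribution to the gap of the episodic game of Section 2.2 with the same label distributions and Gaussian rewards of correlation matrix $\Sigma$. The means also converge. The same holds if both games pay rewards only at the last step.*

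**Proof.** Let $h=(h_1,\dots,h_n)$ be a tuple of histories of length $t$, with joint action sequence $a$. Let $r_i(k,a)$ be the last reward received along $a$ from initial state $k$. Let $E_{k,h}$ be the event that the labels along this path are those of $h$. Its probability is $c(h)=\prod_jc_j(h_j)$. Put

$$R_i^t(h)=\frac1{\sqrt{K\,c(h)}}\sum_{k=1}^K\mathbf 1_{E_{k,h}}\,r_i(k,a).$$

Then $\sqrt K\,V_i$ is given by Equation 1, with the episodic footprints.

The array $R$ is a normalized sum of $K$ independent, identically distributed, centered arrays. Entries with different action sequences use independent rewards. Entries with the same actions and different labels use disjoint events. So $R$ has exactly the covariance in Definition 2, and the central limit theorem applies. Since $\operatorname{Gap}$ is Lipschitz and $\mathbb E\|R\|^2$ does not depend on $K$, both its distribution and its mean converge. □

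Thus the bounds of Section 4 also describe these games, in the limit where the environment is much larger than the agents.

## 6. Related Work

### 6.1 Game Theory

For independent payoffs, the probability that a large game has a pure equilibrium tends to $1-1/e$ (Goldberg, Goldman, & Newman, 1968; Powers, 1990). The closest earlier work is that of Rinott and Scarsini (2000). They introduced correlation between the players' payoffs and found a transition at zero in the number of pure equilibria. Mimun, Quattropani, and Scarsini (2022) found a related transition for best-response dynamics. We take the reward model, and the idea that zero should be critical, from this literature.

In our terms, those results concern orthogonal footprints, for which different joint policies have independent values. Policies of limited agents overlap, so their values are dependent in a way that varies with the architecture. Theorems 2–4 require no knowledge of that dependence. Work on mixed equilibria of random games (Berg, 2000; Cosson & Massoulié, 2026) concerns the full simplex, where existence is already known.

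### 6.2 Artificial Agents

The definition of restricted equilibrium and the question studied here are due to Bowling and Veloso (2004). Non-existence was later shown for imperfect recall (Wichardt, 2008) and for generative adversarial networks (Farnia & Ozdaglar, 2020). Positive results have used hidden convexity (Gemp et al., 2024), or have weakened the solution concept to correlated play against restricted deviations (Cai et al., 2024). Jordan and Kamgarpour (2026) study agents with decoupled dynamics and limited memory, assuming a potential game. We keep independent play and all deviations within the limitation, and assume random rewards instead. The function $\Phi_u$ in Theorem 3 is a potential, in the sense of Monderer and Shapley (1996), for an auxiliary game.

### 6.3 Fixed Points and Gaussian Methods

Versions of Brouwer's theorem for discontinuous maps have an error governed by the size of the jumps (Klee, 1961; Adams & Frick, 2025). Theorem 1 allows arbitrary jumps. Replacing a Gaussian matrix by Gaussian vectors is the idea behind Gordon's (1985) theorem, whose usual converse requires convexity.

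Our proof builds on three known methods. These are the comparison of a planted model with a random one (Achlioptas & Coja-Oghlan, 2008), the Hermite expansion of a distribution with a hidden direction (Diakonikolas, Kane, & Stewart, 2017), and transport along the Ornstein–Uhlenbeck flow (Otto & Villani, 2000). The additional step is to let the hidden direction depend on the planted vector, and to observe that Bessel's inequality still bounds every degree by one. Appendix C uses curvature to improve an interior point, as Subag (2021) does for spin glasses.

## 7. Conclusion

Do limited agents typically have approximate equilibria? For Gaussian rewards in product form with one reward stage, they do under every limitation if their interests are independent. They do under every deterministic limitation if their interests are nonnegatively correlated. If their interests are opposed, however slightly, even a convex limitation can leave them far from equilibrium.

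Three questions remain open. We have not proved the bound for positive correlation when footprints have arbitrary unequal norms. We do not know when positive correlation gives an exact equilibrium with high probability, without any change in the rewards. Finally, our proofs do not find the equilibrium. Since Theorem 2 applies to efficient decision procedures, it is natural to ask when their approximate fixed points can be learned.

## Appendix A. Proof of Lemma 1

**Proof.** Put $H(t)=\int f_t\log f_t\,d\gamma$ and $J(t)=\int\|\nabla f_t\|^2/f_t\,d\gamma$. We use two standard facts about the Ornstein–Uhlenbeck flow (Otto & Villani, 2000; Ledoux, Nourdin, & Peccati, 2015). For $\tau>0$,

$$H(\tau)=\int_\tau^\infty J(t)\,dt,\qquad W_2(\mu_\tau,\gamma)\le\int_\tau^\infty\sqrt{J(t)}\,dt.$$

Since $\mu_\tau\to\mu$ in $W_2$ as $\tau\to0$, we have $W_2(\mu,\gamma)\le\int_0^\infty\sqrt J\,dt$.

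Let $\psi(t)=\sqrt{(e^{2t}-1)/2}$, which increases from $\psi(0)=0$. By Jensen's inequality and the hypothesis,

$$H(\tau)\le\log\int f_\tau^2\,d\gamma\le-B\log(1-e^{-2\tau})=B\int_\tau^\infty\psi(t)^{-2}\,dt.$$

Multiplying by $\psi'(\tau)$ and applying Tonelli's theorem on both sides gives

$$\int_0^\infty\psi J\,dt=\int_0^\infty\psi'H\,d\tau\le B\int_0^\infty\psi^{-1}\,dt.$$

The substitution $\theta=e^{-t}$ shows that $\int_0^\infty\psi^{-1}dt=\sqrt2\arcsin1<\sqrt5$. By the Cauchy–Schwarz inequality,

$$W_2(\mu,\gamma)^2\le\int_0^\infty\psi^{-1}dt\int_0^\infty\psi J\,dt\le5B.\qquad\square$$

## Appendix B. Proof of Theorem 5

**Proof.** We may assume $w>0$. Put $\lambda=rw/16$ and $\varepsilon=\lambda\eta^2/2=r\eta^2w/32$. We bound the expected number $\mathbb E\mathcal N$ of joint footprints at which both regrets are at most $\varepsilon$. For $x\in X$, let

$$A_x=\{u:\langle u,z-x\rangle\le\varepsilon\text{ for all }z\in X\}.$$

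Since $\langle x,z-x\rangle\le0$, adding a positive multiple of $x$ to a point of $A_x$ keeps it in $A_x$.

**One agent.** For $u\sim\gamma$ and real $\theta$, we claim that

$$\Psi(\theta):=\sum_{x\in X}\mathbb E\big[\mathbf 1_{A_x}(u)\,e^{\theta\langle u,x\rangle}\big]\le\exp\!\Big(\frac{rw^2}8+\theta w+\theta^2+\frac{\varepsilon^2}2\Big).\tag{3}$$

Let $M(v)=\max_{z\in X}\langle v,z\rangle$, attained at $z(v)$. If $u\in A_x$ and $v=u+\lambda x$, then

$$\lambda\big(1-\langle x,z(v)\rangle\big)\le\langle u,z(v)-x\rangle\le\varepsilon.$$

Thus $\|x-z(v)\|\le\eta$. Also $v\in A_x$, so $M(v)-\varepsilon\le\langle v,x\rangle\le M(v)$.

In the term of $\Psi$ indexed by $x$, change variables from $u$ to $v\sim\gamma$. The integrand becomes $\exp((\theta+\lambda)\langle v,x\rangle-\theta\lambda-\lambda^2/2)$ on the set where $v-\lambda x\in A_x$. For each $v$, at most $e^{rw^2/16}$ points $x$ contribute. Therefore

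$$\Psi(\theta)\le\exp\!\Big(\frac{rw^2}{16}-\theta\lambda-\frac{\lambda^2}2+|\theta|\varepsilon\Big)\,\mathbb E\,e^{(\theta+\lambda)M(v)}.$$

Since $M$ is 1-Lipschitz with mean $w$, Gaussian concentration gives $\mathbb Ee^{aM}\le e^{aw+a^2/2}$ for every real $a$. Using $|\theta|\varepsilon\le(\theta^2+\varepsilon^2)/2$ proves Equation 3.

**Two agents.** A pair $(x,y)$ is counted by $\mathcal N$ when $u=R_1y\in A_x$ and $v=R_2^\top x\in A_y$. These vectors are standard Gaussian, with $\mathbb E[uv^\top]=\rho\,xy^\top$. So $e_1=\langle u,x\rangle$ and $e_2=\langle v,y\rangle$ have correlation $\rho$. The remaining components of $u$ and $v$ are independent of each other and of $(e_1,e_2)$.

The pair is therefore counted with probability $\mathbb E[p_x(e_1)p_y(e_2)]$, where $p_x(e)=\Pr(u\in A_x\mid\langle u,x\rangle=e)$ is nondecreasing in $e$. By Slepian's inequality this expectation is nondecreasing in $\rho$, so we may replace $\rho$ by $-r$.

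The density of $(e_1,e_2)$ relative to an independent pair is then

$$\frac1{\sqrt{1-r^2}}\exp\!\Big(-\frac{r(e_1+e_2)^2}{4(1-r)}+\frac{r(e_1-e_2)^2}{4(1+r)}\Big)\le\frac{e^{rw^2/4}}{\sqrt{1-r^2}}\ \mathbb E_g\,e^{\theta_+e_1+\theta_-e_2},$$

where $g\sim N(0,1)$ and $\theta_\pm=-rw/2\pm g\sqrt{r/2}$. Here we dropped the factors $1\mp r$ in the exponent and used $(e_1+e_2)^2\ge2w(e_1+e_2)-w^2$.

Sum over $(x,y)$ and apply Equation 3 to $\Psi(\theta_+)\Psi(\theta_-)$. This gives

$$\mathbb E\mathcal N\le\frac{\mathbb Ee^{rg^2}}{\sqrt{1-r^2}}\exp\!\Big(\frac{rw^2}4+\frac{rw^2}4-rw^2+\frac{r^2w^2}2+\varepsilon^2\Big).$$

As $r\le1/4$, the leading factor is less than 2, and each of the last two terms in the exponent is at most $rw^2/8$. Hence $\Pr(\mathcal N\ge1)\le2e^{-rw^2/4}$. □

## Appendix C. Proof of Theorem 6

**Proof.** A policy is a vector $\beta\in[-1,1]^N$. On observation $k$ it plays $a=\pm1$ with probability $(1+a\beta_k)/2$. Its footprint is

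$$x(\beta)(k,a,l,b)=\frac{(1+a\beta_k)(1+b\beta_l)}{4\sqrt{N(N-1)}},\qquad k\ne l.$$

This has norm at least $1/2$. It is affine in each coordinate of $\beta$, so it is a convex combination of the footprints of vertices of the cube. The bound for $\rho\ge0$ follows from Theorem 3 and Section 3.1. Below, $C$ and $C'$ are absolute constants.

**Deterministic policies.** Vertices that differ in $j$ coordinates have footprints at squared distance

$$2-\frac{2(N-j)(N-j-1)}{N(N-1)}\ge\frac{2j}N.$$

There are exponentially many vertices that pairwise differ in at least $N/4$ coordinates, so Sudakov's inequality gives $w=\Omega(\sqrt N)$. Also $w\le\sqrt{2N\log2}$.

Fix $\rho<0$. A ball of radius $\eta\le1$ about a vertex footprint contains at most $\sum_{j\le\eta^2N/2}\binom Nj$ vertex footprints. Theorem 5 therefore applies to the vertices with a small constant $\eta$ depending on $\rho$. So there is $c_0>0$ such that, with probability tending to one, every pair of vertices gives some agent regret above $c_0\sqrt N$. It remains to show that a pair with small regret must be near a pair of vertices.

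**Uniform estimates.** Define $\phi(\beta)\in\mathbb R^{2N}$ by $\phi(\beta)(k,a)=(1+a\beta_k)/(2\sqrt N)$. Then $\|\phi\|\le1$, and $\phi$ is $(2N)^{-1/2}$-Lipschitz. Extend $R_i$ by zero at repeated observations, and view it as a four-linear form on $\mathbb R^{2N}$. We have

$$V_i(\beta,\beta')=\tfrac N{N-1}\,R_i\big(\phi(\beta),\phi(\beta),\phi(\beta'),\phi(\beta')\big).$$

A union bound over $1/8$-nets of the four unit spheres shows that both forms are $O(\sqrt N)$ on unit vectors, with probability tending to one. On this event both values are $C$-Lipschitz in $(\beta,\beta')$.

The function $V_1(\cdot,\beta')$ is a quadratic polynomial. Write its quadratic part as $\beta^\top Q\beta$, where $Q=Q(\beta')$ is symmetric with zero diagonal. The same event gives, for all $\beta'$ and $\beta''$,

$$\|Q(\beta')\|_{\rm op}\le C/\sqrt N,\qquad\|Q(\beta')-Q(\beta'')\|\le C\|\beta'-\beta''\|_\infty.\tag{4}$$

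Fix $\delta\in(0,1)$, and let $q=\lfloor\delta N/2\rfloor$. For fixed $\beta'$, the entries of $Q$ above the diagonal are independent centered Gaussians with variance $\|x(\beta')\|^2/(8N(N-1))$. Let $I$ and $J$ be disjoint sets of $q$ coordinates. The chi-squared lower tail gives $\|Q_{IJ}\|\ge q/(12N)$, except with probability $e^{-\Omega(\delta^2N^2)}$.

Take a union bound over the at most $3^N$ pairs $(I,J)$ and the $(2N+1)^N$ points $\beta'$ of a grid of mesh $1/N$. With Equation 4, this shows that with probability tending to one,

$$\|Q_{IJ}(\beta')\|\ge\delta/30\quad\text{for all }I,J,\beta'.\tag{5}$$

The same estimates hold for agent 2.

**Stochastic policies.** Suppose at least $\delta N$ coordinates of $\beta$ satisfy $|\beta_k|\le1-\delta$, and choose $I$ and $J$ among them. Let $\xi$ be a uniformly random sign vector supported on $J$. Let $\zeta$ be supported on $I$, with $\zeta_k=\operatorname{sign}((Q\xi)_k)$. For $\tau\in(0,1]$ put $v=\delta(\xi+\tau\zeta)$.

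Both $\beta+v$ and $\beta-v$ are policies, and the average of their gains over $\beta$ is $v^\top Qv$. We have $\mathbb E\,\xi^\top Q\xi=0$ and $|\zeta^\top Q\zeta|\le C\sqrt N$. Khintchine's inequality and Equations 4 and 5 give

$$\mathbb E\,\zeta^\top Q\xi\ge\frac1{\sqrt2}\sum_{k\in I}\|Q_{kJ}\|\ge\frac{\|Q_{IJ}\|^2}{\sqrt2\,\|Q\|_{\rm op}}\ge\frac{\delta^2\sqrt N}{900\sqrt2\,C}.$$

For a small enough $\tau$, depending only on $\delta$, it follows that $\mathbb E\,v^\top Qv\ge c_1\sqrt N$ with $c_1=c_1(\delta)>0$. Agent 1 then has regret at least $c_1\sqrt N$. The same argument applies to agent 2.

Finally, suppose both regrets at $(\beta,\beta')$ are below $\min(c_1,c_0/2)\sqrt N$. Each policy then has fewer than $\delta N$ such coordinates, so it lies within $\sqrt{2\delta N}$ of a vertex. Moving both policies to these vertices changes each regret by at most $C'\sqrt{\delta N}$. If $\delta$ was chosen with $C'\sqrt\delta\le c_0/2$, this contradicts the bound for pairs of vertices. So we may take $c_\rho=\min(c_1,c_0/2)$. □
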